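\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\def\rmd{\mathrm{d}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\W{\mathcal{W}}

\title{A short proof of global contractivity for Langevin dynamics\\ with distribution-dependent forces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schuh proved that second-order Langevin dynamics with a non-convex or non-gradient external force and a weak McKean-Vlasov interaction is a strict contraction in an $L^1$ Wasserstein distance, at a rate independent of the dimension. We give a short proof under the same hypotheses, with constants that are at least as good. The glued metric of the original proof is replaced by a sum of two explicit functions. Its coupling, which switches between regimes, is replaced by a single smooth reflection in dimension $d+1$. One drift inequality then gives contraction for the classical and the nonlinear dynamics, as well as uniform in time propagation of chaos.

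\medskip\noindent
\textbf{\textit{Mathematics Subject Classification:}} 60H10, 60J60, 82C31
\end{abstract}

\section{Introduction}

This note concerns convergence to equilibrium for the kinetic McKean-Vlasov equation
\begin{equation}\label{eq:MV}
\begin{cases}
\rmd \bar X_t=\bar Y_t\,\rmd t,\\
\rmd \bar Y_t=\big(u b(\bar X_t)+u\int\tilde b(\bar X_t,x)\,\bar\mu_t^x(\rmd x)-\gamma \bar Y_t\big)\rmd t+\sqrt{2\gamma u}\,\rmd B_t
\end{cases}
\end{equation}
on $\R^{2d}$. Here $\bar\mu_t^x$ is the law of $\bar X_t$, $B$ is a standard Brownian motion, $\gamma>0$ is the friction and $u>0$ the inverse mass. The \emph{external force} $b$ and the \emph{interaction force} $\tilde b$ are Lipschitz and need not be gradients. The choice $\tilde b\equiv0$ gives the classical Langevin dynamics. As the noise is additive, the usual Picard iteration (cf.\ \cite{Sz}) yields a unique solution for every integrable initial condition, and finite first or second moments remain locally bounded in time. We also consider the associated system of $N$ particles,
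\begin{equation}\label{eq:particles}
\begin{cases}
\rmd X^i_t=Y^i_t\,\rmd t,\\
\rmd Y^i_t=\big(u b(X^i_t)+\frac uN\sum_{j=1}^N\tilde b(X^i_t,X^j_t)-\gamma Y^i_t\big)\rmd t+\sqrt{2\gamma u}\,\rmd B^i_t,
\end{cases}
\end{equation}
driven by independent Brownian motions.

For overdamped dynamics without convexity, Eberle \cite{Eb} obtained Wasserstein contraction from the reflection coupling of \cite{LR} and a concave distance function. The same tools give uniform in time propagation of chaos \cite{DEGZ}. In the kinetic case, synchronous coupling and a twisted quadratic form suffice for nearly linear forces \cite{BGM}. For non-convex potentials, Eberle, Guillin and Zimmer \cite{EGZ} reflect the noise away from a hyperplane on which the positions contract. Their cost is weighted by a Lyapunov function and their rate depends on $d$; see \cite{GLM} for a nonlinear extension. Kazeykina, Ren, Tan and Yang \cite{KRTY} use a quadratic form in the difference of the two copies as a weight, and get a dimension-free rate for a semimetric.

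Schuh \cite{Sc} proved that, for sufficiently large friction and weak interaction, there is a \emph{metric} $\rho$, equivalent to the Euclidean one, such that the laws of any two solutions of \eqref{eq:MV} satisfy
\begin{equation}\label{eq:goal}
\W_{1,\rho}(\bar\mu_t,\bar\nu_t)\le e^{-ct}\,\W_{1,\rho}(\bar\mu_0,\bar\nu_0)
\qquad\text{and}\qquad
\W_1(\bar\mu_t,\bar\nu_t)\le M e^{-ct}\,\W_1(\bar\mu_0,\bar\nu_0),
\end{equation}
with dimension-free $c$ and $M$. She glues two norms along an implicitly defined hypersurface and composes the result with a concave function defined by iterated integrals. The coupling is switched off beyond that hypersurface, and three regions are estimated separately. The construction has since been used in \cite{SW,HN}.

The closest later argument is that of Monmarch\'e and Wang \cite[Appendix A]{MW}. For dynamics without interaction, they add a quadratic form to a concave function, in the spirit of the additive distances of \cite{HM,EGZ2}. They point out that a limiting procedure then recovers the second bound in \eqref{eq:goal} for $\tilde b\equiv0$, with lighter computations than in \cite{Sc}. Their cost grows quadratically. It is therefore not a metric and does not give the first bound. It also lacks the Lipschitz property by which an interaction can be absorbed in $L^1$.

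Here we prove both bounds in \eqref{eq:goal}, interaction included, by an additive argument. Three observations keep it short.
\begin{itemize}
\item If the square of the twisted norm is replaced by its Huber function \cite{Hu}, the additive cost can be made a metric, because the concavity of one summand outweighs the convexity of the other. No gluing is needed, nor any passage from a cost to a distance.
\item The concave summand can be a single explicit integral whose drift is nonpositive on the whole space. It needs no truncation, and the reflection need not be switched off at large distances.
\item Reflection in one additional dimension gives a coupling with smooth coefficients. There are no cut-off functions and no separate case near the hyperplane.
\end{itemize}
The other ingredients are known. The norm $r$ below and the computation leading to \eqref{eq:r2} are from \cite{Sc}. The form of the norm $s$ and the direction of reflection are from \cite{EGZ}. The Gaussian weight and the use of an approximate reflection are as in \cite{Eb}. All estimates are proved here, using only textbook stochastic calculus.

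\paragraph{Notation:}
$\mathcal P_p$ is the set of probability measures with finite $p$-th moment. For a metric $\rho$, $\W_{1,\rho}(\mu,\nu)$ is the infimum of $\int\rho\,\rmd\omega$ over all couplings $\omega$ of $\mu$ and $\nu$, and $\W_1$ refers to the Euclidean metric. For semimartingales, $\rmd U\le\rmd V$ means that $V-U$ is nondecreasing.

\paragraph{Outline of the paper:}
Section~\ref{sec:result} states the theorem and compares it with \cite{Sc}. Section~\ref{sec:construction} defines the metric and the coupling. Section~\ref{sec:chaos} treats the particle system, and Section~\ref{sec:proofs} contains the remaining proofs.

\section{Contraction for classical and nonlinear Langevin dynamics}\label{sec:result}

\subsection{Framework}

The hypotheses are those of \cite{Sc}.

\begin{assumption}\label{ass:b}
We have $b(x)=-Kx+g(x)$. The matrix $K$ is symmetric, with smallest eigenvalue $\kappa>0$ and largest eigenvalue $L_K$. The map $g$ is $L_g$-Lipschitz, and for some $R\ge0$,
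\[
(g(x)-g(x'))\cdot(x-x')\le0\qquad\text{whenever }|x-x'|\ge R.
\]
\end{assumption}

\begin{assumption}\label{ass:tb}
The map $\tilde b:\R^{2d}\to\R^d$ has Lipschitz constant $\tilde L$.
\end{assumption}

\begin{assumption}\label{ass:gamma}
The friction satisfies $2L_g^2u<\kappa\gamma^2$.
\end{assumption}

Define the positive constants
\begin{gather*}
L=\frac{(L_K+L_g)u}{\gamma^2},\qquad \theta=\min(1,L),\qquad
\tau=\min\Big(\frac18,\ \frac{\kappa u}{2\gamma^2}-\frac{L_g^2u^2}{\gamma^4}\Big),\\
H=\Big(1+\frac{(\frac54L+\frac12+\tau)^2}{\kappa u\gamma^{-2}+(\frac12-\tau)^2}\Big)^{1/2},\qquad
\Lambda_*=\frac{LH^2(8+L_gR^2)}{8\tau},\qquad
\Gamma=\begin{cases}4H^3\theta^{-1}e^{\Lambda_*},&R>0,\\ 1,&R=0.\end{cases}
\end{gather*}
None of them involves $d$.

\subsection{The global contraction result}

\begin{theorem}[Global contractivity]\label{thm:main}
Let Assumptions~\ref{ass:b}--\ref{ass:gamma} hold, and let $\tilde L$ be so small that
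\[
c_*:=\frac{\gamma\tau}{4\Gamma}-2\tilde L\sqrt{u/\kappa}>0 .
\]
The metric $\rho$ of Section~\ref{sec:metric} is equivalent to the Euclidean metric, and the laws $\bar\mu_t,\bar\nu_t$ of any two solutions of \eqref{eq:MV} with $\bar\mu_0,\bar\nu_0\in\mathcal P_1$ satisfy, for all $t\ge0$,
\[
\W_{1,\rho}(\bar\mu_t,\bar\nu_t)\le e^{-c_*t}\,\W_{1,\rho}(\bar\mu_0,\bar\nu_0)
\qquad\text{and}\qquad
\W_1(\bar\mu_t,\bar\nu_t)\le M_*e^{-c_*t}\,\W_1(\bar\mu_0,\bar\nu_0),
\]
where $M_*=\Gamma\sqrt{\max(L_Ku+\gamma^2,3/2)/\min(\kappa u,1/2)}$. Equation \eqref{eq:MV} has exactly one invariant probability measure, and $\bar\mu_t$ converges to it in $\W_1$.
\end{theorem}

\begin{proof} See Section~\ref{sec:proofmain}. \end{proof}

The constants in \cite{Sc} are expressed through an exponent $\Lambda$, whose definition is recalled in Section~\ref{sec:proofconst}.

\begin{proposition}[Comparison of constants]\label{prop:const}
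Put $\Gamma_0=e^\Lambda/\min(1,2L)$. Then $\Gamma\le\Gamma_0$, and $\Lambda_*\le\Lambda/2$ if $R>0$. If
\begin{equation}\label{eq:small}
\tilde L\le\frac{\gamma\tau}{12\Gamma_0}\sqrt{\kappa/u},
\end{equation}
then
\[
c_*\ge\frac{\gamma\tau}{12\Gamma_0}\qquad\text{and}\qquad
M_*\le M_1:=\tfrac32\Gamma_0\max\big(\gamma(1+2L),1\big)\max\big(\sqrt{2/(\kappa u)},2\big).
\]
\end{proposition}

\begin{proof} See Section~\ref{sec:proofconst}. \end{proof}

\begin{remark}
In the contraction theorems of \cite{Sc} (Theorems 5 and 12 there), the upper bound imposed on $\tilde L$ is the minimum of the right side of \eqref{eq:small} and a further term, and the prefactor is $M_1$. The rate is at most $\gamma e^{-\Lambda}\tau E/2$ with a constant $E\le\min(1,2L)/6$, hence at most $\gamma\tau/(12\Gamma_0)$. So Theorem~\ref{thm:main} gives \eqref{eq:goal} on the whole parameter range of \cite{Sc}, with the rate and prefactor stated there. What changes is the metric realising the first bound. Ours is equivalent to the glued metric, but not equal to it.
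\end{remark}

\begin{remark}
For $R=0$ the proof gives the larger rate $\gamma\tau-2\tilde L\sqrt{u/\kappa}$.
\end{remark}

\section{Metric and coupling}\label{sec:construction}

The process $(\gamma u^{-1/2}\bar X_{t/\gamma},\,u^{-1/2}\bar Y_{t/\gamma})$ solves an equation of the form \eqref{eq:MV} with $\gamma=u=1$. The rescaling multiplies $K$, $L_g$ and $\tilde L$ by $u\gamma^{-2}$ and divides $R^2$ by this factor. It leaves $L,\theta,\tau,H,\Lambda_*,\Gamma$ unchanged and divides $c_*$ by $\gamma$. The same applies to \eqref{eq:particles}. \emph{We therefore take $\gamma=u=1$ in all constructions and proofs.} For general $\gamma$ and $u$, the metric is transported back by this linear change of variables.

\subsection{Metric construction}\label{sec:metric}

Let $a=1-2\tau$. For $v=(z,w)\in\R^{2d}$ write $q=z+w$, and define two norms by
\begin{equation}\label{eq:norms}
\begin{aligned}
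r(v)^2&=z\cdot Kz+\tfrac12|az+w|^2+\tfrac12|w|^2=z\cdot Kz+\tfrac{a^2}4|z|^2+|w+\tfrac a2z|^2,\\
s(v)&=\tfrac54L|z|+|q|.
\end{aligned}
\end{equation}
They satisfy
\begin{equation}\label{eq:compare}
\sqrt\kappa\,|z|\le r,\qquad |az+2w|\le2r,\qquad \theta r\le s\le Hr,\qquad \tau r\le L(|z|+|q|).
\end{equation}
The first two bounds are immediate. Next, $s\le(\frac54L+\frac12+\tau)|z|+|w+\frac a2z|\le Hr$ by the Cauchy-Schwarz inequality. Equality holds when $z$ and $w+\frac a2z$ are suitable positive multiples of a $\kappa$-eigenvector of $K$, so $H=\max s/r$. Finally, $r(0,q)=|q|$ and $r(z,-z)^2\le(L+\frac{17}{32})|z|^2\le(\frac54L/\theta)^2|z|^2$, so that
\[
\theta r\le\tfrac54L|z|+\theta|q|.
\]
Since $2\tau\le\theta=\min(1,L)$, this gives the two remaining bounds. Note also that $H^2\ge2$, because $(L+\frac12)^2\ge\kappa+\frac14$.

If $R=0$, let $\rho=r$. If $R>0$, put
\[
m=\Big(\frac{2(8+L_gR^2)}{3\tau}\Big)^{1/2},\qquad S=Hm,
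\]
and define
\begin{equation}\label{eq:rho}
\rho(v)=f(s(v))+\psi(r(v)),
\end{equation}
where
\[
f(x)=\int_0^x\frac{4HS}{y+\theta m}\,e^{\frac{3L}{16}(S^2-y^2)}\,\rmd y,\qquad
\psi(x)=\int_0^x\min(1,y/m)\,\rmd y .
\]
The distance between $p,p'\in\R^{2d}$ is $\rho(p-p')$. The term $\psi(r)$ will decrease on average outside the ball $\{r\le m\}$. The term $f(s)$ will decrease everywhere, and inside the ball it does so fast enough to pay for $\psi(r)$.

We have $f'(0)=\Gamma/H$ and
\begin{equation}\label{eq:fode}
-f''(x)=\Big(\frac{3L}8x+\frac1{x+\theta m}\Big)f'(x).
\end{equation}
On $[0,S]$ the exponential factor in $f'$ is at least one. As $\theta m\le S$, it follows that
\begin{equation}\label{eq:fbounds}
f'(x)\ge2\ \text{ and }\ \frac{f'(x)}{x+\theta m}\ge\frac1m\quad\text{on }[0,S],
\qquad\quad -f''(x)\ge\frac1{\theta^2m}\quad\text{on }[0,\theta m].
\end{equation}

\begin{lemma}\label{lem:metric}
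The function $\rho$ is subadditive and $r\le\rho\le\Gamma r$. In particular it defines a metric equivalent to the Euclidean one.
\end{lemma}

\begin{proof}
Only $R>0$ needs an argument. The $C^1$ function $h(x)=f(x)+\psi(x/\theta)$ is concave, by the last bound in \eqref{eq:fbounds} and because $\psi$ is affine beyond $m$. It vanishes at $0$, and its slope decreases from $\Gamma/H$ to $1/\theta$. Since $\theta r\le s\le Hr$,
\[
r\le h(\theta r)\le\rho\le h(s)\le\Gamma r.
\]
Let $r_i=r(v_i)$ and $s_i=s(v_i)$. By convexity, $\psi(x_1+x_2)-\psi(x_1)-\psi(x_2)$ is nondecreasing in each variable. Using $r_i\le s_i/\theta$, we obtain
\begin{align*}
\rho(v_1+v_2)-\rho(v_1)-\rho(v_2)
&\le f(s_1+s_2)-f(s_1)-f(s_2)+\psi(r_1+r_2)-\psi(r_1)-\psi(r_2)\\
&\le h(s_1+s_2)-h(s_1)-h(s_2)\le0.\qedhere
\end{align*}
\end{proof}

\subsection{Coupling construction}\label{sec:coupling}

Fix $\xi>0$. Let $B$ now be a Brownian motion in $\R^{d+1}$, let $\pi$ be the projection onto the first $d$ coordinates, and consider the unit vector
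\[
n(q)=\frac{(q,\xi)}{\sqrt{|q|^2+\xi^2}}\in\R^{d+1}.
\]
Start from any coupling of $\bar\mu_0$ and $\bar\nu_0$, independent of $B$, and solve
\begin{equation}\label{eq:coupling}
\begin{aligned}
\rmd X&=Y\rmd t,& \rmd Y&=(b(X)+I-Y)\,\rmd t+\sqrt2\,\pi\,\rmd B,\\
\rmd X'&=Y'\rmd t,& \rmd Y'&=(b(X')+I'-Y')\,\rmd t+\sqrt2\,\pi\big(\mathrm{Id}-2n(Q)n(Q)^T\big)\rmd B .
\end{aligned}
\end{equation}
Here $Z=X-X'$, $W=Y-Y'$, $Q=Z+W$, and
\[
I_t=\int\tilde b(X_t,x)\,\bar\mu^x_t(\rmd x),\qquad I'_t=\int\tilde b(X'_t,x)\,\bar\nu^x_t(\rmd x),
\]
where the flows $\bar\mu_t,\bar\nu_t$ are regarded as given. If $R=0$, we take $n\equiv0$ instead, which is the synchronous coupling.

The coefficients are Lipschitz, so \eqref{eq:coupling} has a unique strong solution. The matrix $\mathrm{Id}-2nn^T$ is orthogonal, so by L\'evy's characterisation both lines are driven by Brownian motions. By uniqueness in law, $(X_t,Y_t)\sim\bar\mu_t$ and $(X'_t,Y'_t)\sim\bar\nu_t$ for every $\xi$.

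Write $A=I-I'$ and $G=g(X)-g(X')$, and let $\beta=\int n(Q)\cdot\rmd B$, a scalar Brownian motion when $R>0$. Then
\begin{equation}\label{eq:diff}
\rmd Z=W\rmd t=(Q-Z)\,\rmd t,\qquad \rmd Q=(-KZ+G+A)\,\rmd t+\sqrt8\,\pi n(Q)\,\rmd\beta .
\end{equation}
The noise intensity $\sigma=|\pi n(Q)|$ is at most $1$. For $R>0$ it satisfies
\begin{equation}\label{eq:sigma}
(1-\sigma^2)|Q|=\frac{\xi^2|Q|}{|Q|^2+\xi^2}\le\frac\xi2 .
\end{equation}

\section{Uniform in time propagation of chaos}\label{sec:chaos}

The same metric and coupling also recover the particle approximation of \cite[Theorem 17]{Sc}. Let $\rho_N(p,p')=N^{-1}\sum_i\rho(p^i-p'^i)$ on $(\R^{2d})^N$. By Lemma~\ref{lem:metric}, it is equivalent to the normalised $\ell^1$ distance, uniformly in $N$.

\begin{theorem}[Propagation of chaos]\label{thm:chaos}
Under the hypotheses of Theorem~\ref{thm:main}, let $\bar\mu_0\in\mathcal P_2$, and let $\mu^N_t$ be the law of \eqref{eq:particles} started from $\mu_0^N\in\mathcal P_1$. Then
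\[
\W_{1,\rho_N}(\bar\mu_t^{\otimes N},\mu^N_t)\le e^{-c_*t}\,\W_{1,\rho_N}(\bar\mu_0^{\otimes N},\mu^N_0)+\mathcal C\,c_*^{-1}N^{-1/2},
\]
where $\mathcal C$ depends only on $d$, the constants in the assumptions and the second moment of $\bar\mu_0$.
\end{theorem}

\begin{proof} See Section~\ref{sec:proofchaos}. \end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

In this subsection $r$, $s$ and $\rho$ are evaluated at $(Z_t,W_t)$. The next lemma holds for any continuous adapted process $A$ in \eqref{eq:diff}.

\begin{lemma}\label{lem:drift}
There is a martingale $M$ such that
\[
\rmd\rho\le\Big(-\frac\tau4r+\Gamma|A|+\Gamma L\xi\Big)\rmd t+\rmd M .
\]
\end{lemma}

\begin{proof}
\emph{The term $\psi(r)$.} By \eqref{eq:diff} and It\^o's formula, the drift of $r^2$ equals
\[
-2\tau r^2-(1-4\tau)Z\cdot KZ+\tau a^2|Z|^2-|W|^2+(aZ+2W)\cdot(G+A)+8\sigma^2 .
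\]
Assumption~\ref{ass:b} gives $2W\cdot G-|W|^2\le L_g^2|Z|^2$ and $aZ\cdot G\le L_gR\min(|Z|,R)$. The definition of $\tau$ gives $\tau a^2+L_g^2\le\kappa/2\le(1-4\tau)\kappa$. So the drift of $r^2$ is at most
\begin{equation}\label{eq:r2}
-2\tau r^2+L_gR\min(|Z|,R)+8\sigma^2+2r|A| .
\end{equation}
If $R=0$, there is no noise, $r$ is absolutely continuous, and \eqref{eq:r2} gives $\rmd r\le(-\tau r+|A|)\rmd t$. This proves the lemma in that case, and we assume $R>0$ from now on.

The map $y\mapsto\psi(\sqrt y)$ has derivative $1/(2\max(\sqrt y,m))$, so it extends to a concave $C^1$ function on $\R$. For such a function $\Psi$ and a continuous semimartingale $U$, one has $\rmd\Psi(U)\le\Psi'(U)\,\rmd U$ \cite[Chapter VI, Theorem 1.1]{RY}. Hence
\begin{equation}\label{eq:psi}
\rmd\psi(r)\le(D_1+|A|)\,\rmd t+\rmd M^{(1)},\qquad
D_1=\frac{-2\tau r^2+L_gR\min(|Z|,R)+8\sigma^2}{2\max(r,m)} .
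\end{equation}

\emph{The term $f(s)$.} The noise in $\rmd Q$ is $\eta Q\,\rmd\beta$, with the bounded scalar $\eta=\sqrt8\,(|Q|^2+\xi^2)^{-1/2}$. Let $\mathcal E>0$ solve $\rmd\mathcal E=\eta\mathcal E\,\rmd\beta$ with $\mathcal E_0=1$. Then $\rmd(Q/\mathcal E)=\mathcal E^{-1}(-KZ+G+A)\,\rmd t$, so $|Q/\mathcal E|$ is absolutely continuous. By the product rule, $|Q|=\mathcal E\,|Q/\mathcal E|$ is an It\^o process with drift at most $L|Z|+|A|$ and noise $\sqrt8\,\sigma\,\rmd\beta$. Also $\rmd|Z|\le(|Q|-|Z|)\rmd t$. The drift of $f(s)$ is therefore at most
\[
f'(s)\Big(-\frac L4|Z|+\frac{5L}4|Q|+|A|\Big)+4\sigma^2f''(s).
\]
Insert \eqref{eq:fode} and use $\sigma^2s\ge|Q|-\xi/2$, which follows from \eqref{eq:sigma}. This gives
\begin{equation}\label{eq:f}
\rmd f(s)\le\big(-D_2+f'(0)(|A|+L\xi)\big)\rmd t+\rmd M^{(2)},\qquad
D_2=f'(s)\Big(\frac L4(|Z|+|Q|)+\frac{4\sigma^2}{s+\theta m}\Big).
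\end{equation}

\emph{The sum.} The stochastic integrals $M^{(1)}$ and $M^{(2)}$ have integrands bounded by $\sqrt8$ and $\sqrt8f'(0)$, so they are martingales. Moreover $1+f'(0)=1+\Gamma/H\le\Gamma$, since $H\ge\sqrt2$ and $\Gamma\ge4$. It remains to check that $D_1-D_2\le-\tau r/4$.

If $r\ge m$, then $L_gR^2+8=\frac32\tau m^2\le\frac32\tau r^2$. Hence $D_1\le-\tau r/4$, while $D_2\ge0$.

If $r\le m$, then $s\le S$. Since $(L_gR/m)^2\le\frac32\tau L_g\le\kappa L_g\le L^2/4$, and by \eqref{eq:fbounds},
\[
D_1\le\frac L4|Z|+\frac{4\sigma^2}m,\qquad D_2\ge\frac L2(|Z|+|Q|)+\frac{4\sigma^2}m .
\]
Thus $D_1-D_2\le-\frac L4(|Z|+|Q|)\le-\tau r/4$, by \eqref{eq:compare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
From $\rho\le\Gamma r$, $\sqrt\kappa|Z|\le r$ and the definition of $c_*$, we get $c_*\rho-\tau r/4\le-2\Gamma\tilde L|Z|$. Lemma~\ref{lem:drift} and the product rule therefore give
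\begin{equation}\label{eq:key}
e^{c_*t}\,\E\rho_t\le\E\rho_0+\Gamma\int_0^te^{c_*t'}\big(\E|A_{t'}|-2\tilde L\,\E|Z_{t'}|+L\xi\big)\,\rmd t' .
\end{equation}
The pair $(X_t,X_t')$ couples $\bar\mu^x_t$ and $\bar\nu^x_t$, so $|A_t|\le\tilde L(|Z_t|+\E|Z_t|)$. Consequently
\[
\W_{1,\rho}(\bar\mu_t,\bar\nu_t)\le\E\rho_t\le e^{-c_*t}\,\E\rho_0+\Gamma L\xi/c_* .
\]
Letting $\xi\to0$ and optimising over the initial coupling proves the first bound.

In the original variables, $r^2$ is a constant multiple of $u\,z\cdot Kz+\frac12|a\gamma z+w|^2+\frac12|w|^2$. This form lies between $\min(\kappa u,1/2)|(z,w)|^2$ and $\max(L_Ku+\gamma^2,3/2)|(z,w)|^2$. With $r\le\rho\le\Gamma r$, the second bound follows.

The maps $\bar\mu_0\mapsto\bar\mu_t$, $t>0$, are commuting strict contractions of the complete space $(\mathcal P_1,\W_{1,\rho})$. So they have a unique common fixed point, which attracts every orbit. Finally, every invariant probability measure $\mu$ belongs to $\mathcal P_1$. Indeed, apply the above to the $\tilde L$-Lipschitz force $(x,x')\mapsto\int\tilde b(x,y)\,\mu^x(\rmd y)$. It defines a Markov process that preserves $\mu$ and whose transition laws all converge to the same element of $\mathcal P_1$, which must then be $\mu$.
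\end{proof}

\subsection{Proof of Proposition~\ref{prop:const}}\label{sec:proofconst}

\begin{proof}
If $R=0$, then $\Lambda=0$ in \cite{Sc}, and $\Gamma=1\le\Gamma_0$. Let $R>0$. The exponent $\Lambda$ is invariant under our rescaling. For $\gamma=u=1$ it is defined as $\Lambda=LR_1^2/4$, where
\[
R_1=\sup\{r_s:\ r_s-\epsilon r\le D\},\qquad D=\sup\{r_s-\epsilon r:\ r^2\le(8+L_gR^2)/\tau\},
\]
with $r_s=2L|z|+|q|$ and a certain $\epsilon>0$. The set in the first supremum contains the ball in the second. Since $r_s\ge s$ and $H=\max s/r$, we get $R_1^2\ge H^2(8+L_gR^2)/\tau$, that is, $\Lambda\ge2\Lambda_*$. Furthermore $\Lambda_*\ge LH^2/\tau\ge2H^2$, and $8H^3\le e^{2H^2}$ because $H^2\ge2$. Hence
\[
\Gamma\le e^{2\Lambda_*}/(2\theta)\le\Gamma_0 .
\]
Return to general $\gamma$ and $u$. Under \eqref{eq:small} we obtain $c_*\ge(\frac14-\frac16)\gamma\tau/\Gamma_0$. The inequality $\max(L_Ku+\gamma^2,3/2)\le2\max(\gamma(1+2L),1)^2$ gives $M_*\le\frac23M_1$.
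\end{proof}

\subsection{Proof of Theorem~\ref{thm:chaos}}\label{sec:proofchaos}

\begin{proof}
Let $(X,Y)$ and $(\hat X,\hat Y)$ be independent solutions of \eqref{eq:MV} started from $\bar\mu_0$. The bound \eqref{eq:r2} applies to their difference, with $8\sigma^2$ replaced by $4d$. Here $|A|\le\tilde L|Z|\le\tau r/8$, since $c_*>0$. Thus $\frac{\rmd}{\rmd t}\E r^2\le-\tau\E r^2+L_gR^2+4d$, and for all $t$,
\[
\E|X_t-\hat X_t|^2\le V:=\kappa^{-1}\max\big(\E r_0^2,\ (L_gR^2+4d)/\tau\big).
\]

As in \cite{DEGZ,Sc}, we now couple componentwise. Take $N$ copies of \eqref{eq:coupling} with independent noises $B^i$, started from any coupling of $\bar\mu_0^{\otimes N}$ and $\mu_0^N$, and with $I'^i=N^{-1}\sum_j\tilde b(X'^i,X'^j)$. The $(X^i,Y^i)$ are independent solutions of \eqref{eq:MV}. By L\'evy's characterisation, the $(X'^i,Y'^i)$ solve \eqref{eq:particles}. We have
\[
|A^i|\le\tilde L|Z^i|+\frac{\tilde L}N\sum_j|Z^j|+\frac1N\Big|\sum_j\Xi^{ij}\Big|,\qquad
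\Xi^{ij}=\int\tilde b(X^i,x)\,\bar\mu^x_t(\rmd x)-\tilde b(X^i,X^j).
\]
For $j\ne i$, the variable $\Xi^{ij}$ is centred given $(X^k)_{k\ne j}$. Hence $\Xi^{i1},\dots,\Xi^{iN}$ are orthogonal in $L^2$. Each has second moment at most $\tilde L^2V$, so
\[
\frac1N\sum_i\big(\E|A^i|-2\tilde L\,\E|Z^i|\big)\le\tilde L\sqrt{V/N}.
\]
Average \eqref{eq:key} over $i$, let $\xi\to0$, and optimise over the initial coupling. This proves the theorem, with $\mathcal C=\Gamma\tilde L\sqrt V$ when $\gamma=u=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BGM} F.~Bolley, A.~Guillin and F.~Malrieu. Trend to equilibrium and particle approximation for a weakly selfconsistent Vlasov-Fokker-Planck equation. \emph{M2AN Math. Model. Numer. Anal.} 44:867--884, 2010.

\bibitem{DEGZ} A.~Durmus, A.~Eberle, A.~Guillin and R.~Zimmer. An elementary approach to uniform in time propagation of chaos. \emph{Proc. Amer. Math. Soc.} 148:5387--5398, 2020.

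\bibitem{Eb} A.~Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166:851--886, 2016.

\bibitem{EGZ} A.~Eberle, A.~Guillin and R.~Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. \emph{Ann. Probab.} 47:1982--2010, 2019.

\bibitem{EGZ2} A.~Eberle, A.~Guillin and R.~Zimmer. Quantitative Harris-type theorems for diffusions and McKean-Vlasov processes. \emph{Trans. Amer. Math. Soc.} 371:7135--7173, 2019.

\bibitem{GLM} A.~Guillin, P.~Le~Bris and P.~Monmarch\'e. Convergence rates for the Vlasov-Fokker-Planck equation and uniform in time propagation of chaos in non convex cases. \emph{Electron. J. Probab.} 27:1--44, 2022.

\bibitem{HN} A.~Habring and L.~Nagler. Reverse transportation and Harnack inequalities for underdamped Langevin in the non-convex setting. arXiv:2611.02020, 2026.

\bibitem{HM} M.~Hairer and J.~C.~Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser, 2011.

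\bibitem{Hu} P.~J.~Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35:73--101, 1964.

\bibitem{KRTY} A.~Kazeykina, Z.~Ren, X.~Tan and J.~Yang. Ergodicity of the underdamped mean-field Langevin dynamics. arXiv:2007.14660.

\bibitem{LR} T.~Lindvall and L.~C.~G.~Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14:860--872, 1986.

\bibitem{MW} P.~Monmarch\'e and S.~Wang. Logarithmic Sobolev inequalities for non-equilibrium steady states. \emph{Potential Anal.}, 2025. arXiv:2309.07858.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.

\bibitem{Sc} K.~Schuh. Global contractivity for Langevin dynamics with distribution-dependent forces and uniform in time propagation of chaos. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60:753--789, 2024. Numbering and constants refer to arXiv:2206.03082.

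\bibitem{SW} K.~Schuh and P.~A.~Whalley. Convergence of kinetic Langevin samplers for non-convex potentials. arXiv:2405.09992, 2024.

\bibitem{Sz} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, 165--251. Springer, 1991.

\end{thebibliography}

\end{document}
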